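\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Cx}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\title{On the complexity of phaseless interpolation of sparse polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study the recovery of a polynomial with at most $t$ terms, unknown exponents bounded by $D$ and arbitrary coefficients from the absolute values of its evaluations. In the real case we draw $2t$ rational nodes at random. With high probability they allow every such polynomial to be recovered exactly, up to a sign, with a number of real arithmetic operations polynomial in $t$ and $\log D$. For $D\ge 2t-1$ no smaller set of fixed real nodes suffices, even if the signs are given. In the complex case $4t-2$ complex nodes, which is optimal up to an additive $O(\log t)$, give polynomial-time recovery up to a phase and to any prescribed accuracy. If high probability is required only for each polynomial separately, then $t+1$ and $2t$ nodes suffice, respectively. Exact recovery uses exact data, and approximate recovery uses polynomially many correct digits.
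\end{abstract}

\section{Introduction}

A polynomial with few terms can be reconstructed from few values, however large its degree. By Prony's method, in the form given by Ben-Or and Tiwari \cite{BT}, $2t$ evaluations yield the exponents and the coefficients of a polynomial with $t$ terms. We ask how many evaluations an efficient algorithm needs when it sees only their absolute values.

The complexity of \emph{phaseless interpolation} was studied by Przyby{\l}ek and Siedlecki \cite{PS19}. They recovered a polynomial of degree $n$ in polynomial time from $2n+1$ evaluations in the real case and from $(2n+1)^2$ in the complex case, and asked for the least number compatible with polynomial time. They later proved that $2n+1$ fixed real nodes are necessary, and that reconstruction from $(1+c)n+2$ given nodes is NP-complete for $0\le c<1$ \cite{PS26}. In the complex case $4n$ nodes determine the polynomial \cite{BH}; see also \cite{Ph}. All these counts grow with the degree. For a polynomial $f$ with $t$ terms one can instead apply Prony's method to $|f|^2$, but this function may have of the order of $t^2$ terms. Accordingly, the methods of \cite{BP,BR}, which treat the more restrictive Fourier data under nondegeneracy assumptions, use quadratically many values.

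Much less information is needed in principle. Wang and Xu \cite{WX} showed that the absolute values of $2t$ generic real linear functionals, or of $4t-2$ generic complex ones, determine every vector with $t$ nonzero entries up to a phase. Their result concerns uniqueness and does not provide an efficient decoder. Efficient decoders are known for $O(t)$ specially designed functionals, for example the scheme of Nakos with $4t-1$ measurements \cite{Na,LN}, but these functionals are not point evaluations. We know of no earlier polynomial-time decoder for all sparse vectors at the counts of Wang and Xu, for any choice of functionals.

In this paper we attain both counts with point evaluations, at a cost polynomial in $t$ and in the logarithm of a degree bound $D$. The nodes are drawn once at random, and with high probability they serve all polynomials. In the real case the recovery is exact in the real number model, and for $D\ge2t-1$ the number $2t$ is the minimum for fixed nodes. Thus \emph{the loss of the signs costs no additional evaluation}. In the complex case the coefficients are computed to any prescribed accuracy, and $4t-2$ is within $O(\log t)$ of the minimum. If the nodes need only work for each polynomial separately, the counts fall to $t+1$ and $2t$. The nodes cluster near a point and are not confined to the unit circle, and the data must have polynomially many correct digits.

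On a small cluster a polynomial with $t$ terms resembles a polynomial of degree less than $t$, and this gives a first approximation. It does not give all the signs, since $t-1$ of the values may be arbitrarily small. We improve the approximation by a Newton-type iteration whose unknowns include the \emph{integer} coefficients of Prony's annihilating polynomial. Each step is a closest vector problem. Lattice reduction solves it only up to an exponential factor, and may return a wrong annihilator. We show that the error decreases nevertheless, by proving a stability estimate that covers the wrong annihilators too and does not deteriorate as the cluster shrinks.

Several ingredients come from earlier work. The differential form of Prony's method appears in \cite{PP}. Lattice reduction has been used in phase retrieval to find the signs of random real measurements \cite{AHSS,SZB} and to find discrete coefficients \cite{GKZ}; here it is applied to the annihilator, and the coefficients are unrestricted. The choice of nodes follows the counting argument of Heintz and Schnorr \cite{HS}, a robust version of which is given in \cite{FS}. Sampling a complex polynomial on two lines goes back to \cite{Ja,BH}.

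Section~\ref{s:frame} fixes the model, and Section~\ref{s:local} develops the iteration for both fields. The main theorems are proved in Section~\ref{s:real} for real polynomials and in Section~\ref{s:complex} for complex ones. Open questions are collected in Section~\ref{s:summary}.

\section{Computational framework and problem statement}
\label{s:frame}

Let $\K$ be $\R$ or $\Cx$, and let $D\ge1$ and $1\le t\le D+1$ be given integers. We write $\K_{t,D}[x]$ for the set of polynomials over $\K$ of degree at most $D$ with at most $t$ nonzero coefficients, and $|f|_\infty$ for the largest modulus of a coefficient of $f$. Our information is always nonadaptive:
$$N(f)=\bigl(|f(x_1)|,\ldots,|f(x_m)|\bigr),\qquad x_1,\ldots,x_m\in\K .$$
Given an integer $b\ge1$, the nodes are produced by a randomized procedure in $\poly(t,\log D,b)$ bit operations. Their real and imaginary parts are rational. The recovery algorithm is deterministic, and receives the parameters, the random choices and the data. We distinguish two guarantees.
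\begin{itemize}
\item Recovery is \emph{uniform} if, with probability at least $1-2^{-b}$, the nodes are such that the algorithm succeeds for all $f\in\K_{t,D}[x]$.
\item Recovery is \emph{individual} if, for each $f\in\K_{t,D}[x]$, the algorithm succeeds with probability at least $1-2^{-b}$.
\end{itemize}
We also distinguish two meanings of success.
\begin{itemize}
\item In \emph{exact} recovery a real Blum--Shub--Smale machine, using field operations and comparisons, receives $N(f)$ and returns $uf$ for some $u\in\K$ with $|u|=1$.
\item In \emph{approximate} recovery a Turing machine receives $\varepsilon\in(0,1)$ and the entries of $N(f)$ with errors at most $\varepsilon\,2^{-\poly(t,\log D,b)}\max_j|f(x_j)|$. It returns $\hat f\in\K_{t,D}[x]$ with $|\hat f-uf|_\infty\le\varepsilon|f|_\infty$ for some such $u$. The nodes do not depend on $\varepsilon$.
\end{itemize}

The letter $C$ denotes numbers of size at most $2^{\poly(t)}$ that depend on $t$ alone and may change from line to line. A positive number is \emph{moderate} if it and its inverse are at most $2^{\poly(t,\log D,b)}$. The construction has moderate parameters, all powers of two, which are fixed in the order
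\begin{equation}\label{e:order}
\kappa,\quad M,\quad Q,\quad \gamma,\quad \theta,\quad \delta_0,\quad \delta .
\end{equation}
Each is taken sufficiently large ($M,Q$) or small (the others) in terms of $t,D,b$ and its predecessors. None depends on the random choices. The numbers $1/\kappa$ and $M$ are constants of type $C$; they are fixed in the proofs of Theorem~\ref{t:complex} and Lemma~\ref{l:step}, by estimates that involve neither of them.

We use three standard facts.
\begin{enumerate}
\item[(F1)] Given a rational basis of a lattice of rank at most $t$ and a rational target, one can find in polynomial time a lattice point whose Euclidean distance to the target is at most $2^{t/2}$ times the least possible \cite{Ba}.
\item[(F2)] For $s\ge k\ge1$, any $s$ real polynomials of degree at most $4$ in $k$ variables realize at most $(100s)^k$ sign patterns in $\{-,0,+\}^s$. This follows from Warren's theorem \cite{Wa}; see \cite{GJ}.
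\item[(F3)] The Mahler measure $|p_0|\prod_r\max(1,|r|)$ of a polynomial $p_0\prod_r(z-r)$ is multiplicative. In degree $O(t)$ it is within a factor $C$ of the largest modulus of a coefficient.
\end{enumerate}
The last fact implies that for every polynomial $p$ of degree less than $t$ there is $\ell\in\{1,\ldots,t\}$ such that
\begin{equation}\label{e:strip}
|p(z)|\ge |p|_\infty/C\qquad\text{whenever }|\re z-\ell|\le\tfrac14\text{ and }|z|\le4t .
\end{equation}
Indeed, for $p\ne0$ some $\ell$ is at distance at least $1/2$ from the real parts of all roots $r$, and then $|z-r|\ge\max(1,|r|)/(32t)$.

\section{Sparse polynomials on a cluster of nodes}
\label{s:local}

Throughout this section the number $m$ of nodes is as follows.
\begin{center}
\begin{tabular}{l|cc}
 & uniform & individual\\ \hline
$\K=\R$ & $2t$ & $t+1$\\
$\K=\Cx$ & $4t-2$ & $2t$
\end{tabular}
\end{center}
For $\K=\R$ put $z_j=j$ and $\omega(s)=s$. For $\K=\Cx$ let $z_1,\ldots,z_{4t-2}$ be the points
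$$1,\ldots,2t-1,\quad 1+\ii,\ldots,2t-1+\ii,$$
and put $\omega(s)=s+\ii s^{4t+1}$. Draw $s_0,\ldots,s_m$ independently and uniformly from $\{1/Q,2/Q,\ldots,1\}$. The nodes are
\begin{equation}\label{e:nodes}
x_j=x_0(1+\delta w_j),\qquad w_j=z_j+\kappa\,\omega(s_j),\qquad 1\le j\le m,
\end{equation}
where $x_0=1$ in the uniform setting and $x_0=1+\delta_0s_0$ in the individual one. We take $\kappa\le1/8$, so that the $w_j$ are at least $1/2$ apart, and $\delta_0\le1/D$.

Fix $f\in\K_{t,D}[x]$ and a $t$-element set $S\subseteq\{0,\ldots,D\}$ containing its exponents. Put
$$F(v)=f\bigl(x_0\exp(\delta v)\bigr)=\sum_{e\in S}c_e\exp(\delta ev).$$
The $c_e$ are the coefficients of $f$ multiplied by $x_0^e\in[1,3]$, so it is enough to recover them. The squared data are
$$y_j=|F(v_j)|^2,\qquad v_j=\delta^{-1}\log(1+\delta w_j),\qquad |v_j-w_j|\le C\delta .$$

Let $\mathcal H$ be the space of power series over $\K$ with finite norm
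$$\|G\|=\Bigl(\sum_{k\ge0}|G^{(k)}(0)|^2\Bigr)^{1/2}.$$
Then $|G(v)|\le\exp(|v|)\|G\|$. Differentiation $\partial$ has norm one, and integration from zero, denoted by $I$, is an isometry. The Taylor polynomial of $G$ of degree less than $k$ is $\pi_kG=G-I^k\partial^kG$. We write
$$\dist(G,G')=\min\{\|G-uG'\|\colon u\in\K,\ |u|=1\}.$$
Primes never denote derivatives.

For $a\in\Z^t$ let $|a|=\max_k|a_k|$, and define
$$\Lambda_a(z)=z^t+\sum_{k=1}^ta_kz^{t-k},\qquad E_a=\sum_{k=1}^ta_k\delta^k\partial^{t-k},\qquad L_a=\partial^t+E_a .$$
Thus $\|E_a\|\le2\delta|a|$, and
\begin{equation}\label{e:eigen}
L_a\exp(\delta ev)=\delta^t\Lambda_a(e)\exp(\delta ev).
\end{equation}
The kernel $V_a$ of $L_a$ in $\mathcal H$ has dimension at most $t$. The true annihilator $\Lambda_{a^*}=\prod_{e\in S}(z-e)$ satisfies
$$F\in V_{a^*},\qquad |a^*|\le H:=(D+1)^t .$$
Our algorithm will produce vectors $a$ in the larger range $|a|\le H':=MH$.

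\begin{lemma}\label{l:basic}
Let $|a|,|a'|\le H'$, and let $\delta H'\le1/C$ for a suitable $C$.
\begin{enumerate}
\item[(i)] If $G\in V_a$, then $\|G-\pi_tG\|\le2\delta H'\|G\|$. Moreover, $\|G\|\le C\max_{j\in J}|G(v_j)|$ for every set $J$ of $t$ indices.
\item[(ii)] If $G\in V_a+V_{a'}$, then $\|G-\pi_{2t}G\|\le6\delta H'\|G\|$.
\item[(iii)] Every $G\in\mathcal H$ lies within $2\|L_aG\|$ of an element of $V_a$.
\item[(iv)] If $G=\sum_{e\in B}g_e\exp(\delta ev)$ with $B\subseteq\{0,\ldots,D\}$ and $1\le|B|\le t$, then
$$\max_e|g_e|\le H\delta^{-t}\max_{k<|B|}|G^{(k)}(0)|,\qquad \|G\|\le2\sum_e|g_e| .$$
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have $G-\pi_tG=-I^tE_aG$. Hence $G(v_j)$ differs from $(\pi_tG)(w_j)$ by at most $C\delta H'\|G\|$, and the second assertion follows from Lagrange's formula at the separated points $w_j$. For (ii), note that $L_aL_{a'}G=0$ and $\|L_aL_{a'}-\partial^{2t}\|\le6\delta H'$.

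For (iii), the operator $L_aI^t=1+E_aI^t$ has an inverse of norm at most $2$, and $G-I^t(L_aI^t)^{-1}L_aG$ belongs to $V_a$.

For (iv), apply $\prod_{e'\in B\setminus\{e\}}(\delta^{-1}\partial-e')$ to $G$ and evaluate at zero. The result is $g_e$ times a nonzero integer, and the moduli of the coefficients of $\prod_{e'}(z-e')$ sum to at most $H$. The last inequality holds because $\delta D\le1/2$.
\end{proof}

By (i), the data vanish only for $f=0$. From now on we assume $f\ne0$ and rescale so that $1/2\le\max_jy_j\le2$. Then
\begin{equation}\label{e:norm}
1/C\le\|F\|\le C .
\end{equation}

We next show that $m$ random nodes detect every member of a homogeneous quadratic family with $m$ real parameters. The bound does not depend on the family. We identify $\K$ with $\R$ or $\R^2$, and write $|\psi|_2$ for the Euclidean norm of the coefficients of a real polynomial $\psi$ on this space.

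\begin{lemma}\label{l:hit}
Let $n=4t(4t+1)$. There is $\gamma_0=1/(CQ^n)$ with the following property. Let $\xi\mapsto\psi_\xi$ be any homogeneous quadratic map from $\R^m$ to the real polynomials on $\K$ of degree at most $4t$. Then, with probability at least $1-C/Q$,
$$\max_j|\psi_\xi(w_j)|\ge\gamma_0|\psi_\xi|_2\qquad\text{for all }\xi\in\R^m .$$
\end{lemma}

\begin{proof}
Call a point $w$ \emph{small} for $\xi$ if $\psi_\xi(w)^2<\gamma_0^2|\psi_\xi|_2^2$. Substituting $\omega(s)$ sends distinct monomials of degree at most $4t$ to distinct powers of $s$. Therefore $\psi_\xi(z_j+\kappa\omega(s))$ is a polynomial in $s$ of degree at most $n$ with a coefficient of modulus at least $|\psi_\xi|_2/C$. If $n+1$ of the $Q$ possible values of $w_j$ were small, Lagrange's formula would bound all its coefficients by $(n+1)(2Q)^n\gamma_0|\psi_\xi|_2$. We choose $\gamma_0$ so that this is impossible. Thus for each $\xi$ at most $n^m$ of the tuples $(w_1,\ldots,w_m)$ consist of small points.

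The asserted inequality fails only if all $w_j$ are small for some $\xi\ne0$. By homogeneity we may assume that one coordinate of $\xi$ equals $1$. Once this coordinate is chosen, the set of small points among the $mQ$ candidates is determined by the signs of $mQ$ polynomials of degree at most $4$ in $m-1$ variables. By (F2), at most
$$m\,(100mQ)^{m-1}n^m\le CQ^{m-1}$$
of the $Q^m$ tuples fail.
\end{proof}

\begin{lemma}\label{l:stable}
There are moderate $Q$ and $\gamma\le1$, independent of $\delta_0$ and $\delta$, such that for each $\delta\le\gamma/(CH')$ the following holds with probability at least $1-2^{-b-1}$. For all $|a'|\le H'$ and all $F'\in V_{a'}$,
\begin{equation}\label{e:stable}
\max_j\bigl||F(v_j)|^2-|F'(v_j)|^2\bigr|\ \ge\ \gamma\,\|F\|\dist(F,F').
\end{equation}
In the uniform setting this holds simultaneously for all $f$. In the individual setting it holds for any fixed $f$ and $s_0$.
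\end{lemma}

\begin{proof}
Fix $a,a'$ with $|a|,|a'|\le H'$, and consider the polynomials
$$\psi=|P|^2-|P'|^2,\qquad P\in\pi_{2t}V_a,\quad P'\in\pi_{2t}V_{a'} .$$
Write $P$ and $P'$ in spanning families of $t$ elements each. For $\K=\R$, the polynomial $\psi$ is a homogeneous quadratic function of $2t$ real coordinates. For $\K=\Cx$ we may multiply $P$ and $P'$ separately by unimodular numbers so that their first coordinates are real, which leaves $4t-2$ real coordinates. In the individual setting we let $P$ range only over the real multiples of the fixed polynomial $\pi_{2t}F$, which leaves $t+1$ or $2t$ coordinates.

In each case the number of coordinates is $m$, so Lemma~\ref{l:hit} applies. Choose $Q$ with $(2H'+1)^{2t}C/Q\le2^{-b-1}$. Then with the required probability its conclusion holds for all pairs $a,a'$. The subspaces depend on $\delta$, but $Q$ and $\gamma_0$ do not.

Now take $F$ and $F'$ as in the statement, and rotate $F'$ so that $\|F-F'\|=\dist(F,F')$. Put
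$$P=\pi_{2t}F,\qquad P'=\pi_{2t}F',\qquad \mu=\max(\|F\|,\|F'\|)\,\|F-F'\| .$$
We have $|F|^2-|F'|^2=\re\bigl((F+F')\overline{(F-F')}\bigr)$. Applying Lemma~\ref{l:basic}(ii) to each of the two factors, and using $|v_j-w_j|\le C\delta$, we get
\begin{equation}\label{e:trunc}
\bigl||F(v_j)|^2-|F'(v_j)|^2-\psi(w_j)\bigr|\le C\delta H'\mu .
\end{equation}
The same lemma, applied to $F$, $F'$ and every $F-uF'$, gives
$$\max(\|P\|,\|P'\|)\dist(P,P')\ge\mu/4 .$$

It follows that $|\psi|_2\ge\mu/C$. For $\K=\R$ this is (F3) applied to $\psi=(P-P')(P+P')$. For $\K=\Cx$, the coefficients of $\psi$ in the basis $v^k\bar v^l/(k!\,l!)$ have squared Euclidean norm
$$\|P\|^4+\|P'\|^4-2|\langle P,P'\rangle|^2\ \ge\ \tfrac12\bigl(\|P\|^2+\|P'\|^2\bigr)\dist(P,P')^2 .$$
Hence $\max_j|\psi(w_j)|\ge2\gamma\mu$ with $\gamma=\gamma_0/C$. For $\delta\le\gamma/(CH')$ the right side of \eqref{e:trunc} is at most $\gamma\mu$, and \eqref{e:stable} follows.
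\end{proof}

In the rest of the paper we assume that \eqref{e:stable} holds.

We can now describe the iteration. An \emph{$\eta$-approximation} consists of a known set $B\subseteq S$, a known linear combination $F_B$ of the functions $\exp(\delta ev)$ with $e\in B$, and a known polynomial $G$, such that
$$\dist(F_B+G,F)\le\eta .$$
The coefficients of $G/\eta$ are required to have rational real and imaginary parts. Nonempty sets $B$ are needed only for exact recovery. In approximate recovery $B=\emptyset$ and $F_B=0$.

\begin{lemma}\label{l:step}
There is a moderate $\theta$ such that the following holds when $\delta H\le\theta$. From an $\eta$-approximation with $\eta\le\theta$ one can compute, by one application of \textnormal{(F1)}, an $(\eta/2)$-approximation with the same $B$ and $F_B$, together with $a\in\Z^t$ such that
$$|a|\le H',\qquad \Lambda_a|_B=0,\qquad \|L_aF\|\le\eta .$$
The degree of $G$ increases by at most $t$.
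\end{lemma}

\begin{proof}
Put $\tilde F=F_B+G$, and rotate $F$ so that $\|F-\tilde F\|\le\eta$. Let $a$ range over the integer vectors with $\Lambda_a|_B=0$. They form an explicit translate of a lattice, since $\Lambda_a$ is $\prod_{e\in B}(z-e)$ times an arbitrary monic integer polynomial of degree $t-|B|$. This translate contains $a^*$, and on it $L_a\tilde F=L_aG$. Let $q$ range over the polynomials over $\K$ of degree less than $t$. Define
\begin{align*}
R(a,q)&=q-I^tL_aG,\\
\rho_j(a,q)&=|\tilde F(v_j)|^2+2\re\bigl(\overline{\tilde F(v_j)}\,R(a,q)(v_j)\bigr)-y_j .
\end{align*}
Both are real affine functions of $(a,q)$. We shall approximately minimize
$$\Phi(a,q)=\Bigl(\frac1{H^2}\sum_ka_k^2+\frac{\|R(a,q)\|^2}{\eta^2}+\sum_j\frac{\rho_j(a,q)^2}{\theta^2\eta^2}\Bigr)^{1/2}.$$

\emph{The minimum is small.} Let $\Delta=F-\tilde F$ and $q^*=\pi_t\Delta$. Since $L_{a^*}G=-L_{a^*}\Delta$,
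$$R(a^*,q^*)=\pi_t\Delta+I^tL_{a^*}\Delta=\Delta+I^tE_{a^*}\Delta .$$
This has norm at most $2\eta$. Moreover,
$$\rho_j(a^*,q^*)=2\re\bigl(\overline{\tilde F(v_j)}\,(I^tE_{a^*}\Delta)(v_j)\bigr)-|\Delta(v_j)|^2,$$
which by \eqref{e:norm} has modulus at most $C(\delta H\eta+\eta^2)\le C\theta\eta$. Hence $\Phi(a^*,q^*)\le C_0$, even if each $\rho_j$ is altered by up to $\theta\eta$, where $C_0\ge1$ depends on $t$ alone. We fix $M\ge2^tC_0$.

\emph{The computation.} Use $a$ and $q/\eta$ as variables. Round the coefficients of $\rho_j/\eta$ to rational numbers, so that $\rho_j$ changes by at most $\theta\eta$ on the region $|a|\le H'$, $\|q\|\le M\eta$. This region contains $(a^*,q^*)$. Now $\Phi$ is the Euclidean norm of a rational affine function. Minimization over $q$ is an orthogonal projection, and it leaves a closest vector problem in $a$. The lattice is nondegenerate because of the first term of $\Phi$.

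By (F1) we obtain $(a,q)$ at which the rounded $\Phi$ is at most $M$. Since $q=\pi_tR(a,q)$, this point lies in the above region. Writing $R=R(a,q)$, we conclude that
$$|a|\le H',\qquad\|R\|\le M\eta,\qquad|\rho_j(a,q)|\le(M+1)\theta\eta .$$

\emph{The error decreases.} We do not claim that $a=a^*$. However, $\partial^tR=-L_a\tilde F$, so
$$\|L_a(\tilde F+R)\|=\|E_aR\|\le2\delta H'M\eta\le C\theta\eta .$$
By Lemma~\ref{l:basic}(iii), some $F'\in V_a$ lies within $C\theta\eta$ of $\tilde F+R$. Since
$$|(\tilde F+R)(v_j)|^2-y_j=\rho_j(a,q)+|R(v_j)|^2,$$
we have $\bigl||F'(v_j)|^2-y_j\bigr|\le C\theta\eta$ for all $j$. By \eqref{e:stable} and \eqref{e:norm}, both $\dist(F',F)$ and $\dist(\tilde F+R,F)$ are at most $C\theta\eta/\gamma$. Choose $\theta$ so that this is at most $\eta/4$.

Replace $G$ by $G+R$, rounded with an error of at most $\eta/4$. This gives an $(\eta/2)$-approximation. Finally, $\|L_aF\|\le\|L_a\|\dist(F,F')\le\eta$.
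\end{proof}

\begin{example}
Let $\K=\R$, $t=1$, $F=\exp(\delta ev)$ and $\tilde F=G=1$. Then $R=q-a\delta v$ and
$$\rho_j=2q-2\delta(a+e)v_j+O(\delta^2D^2).$$
For small $\delta$, the two residuals can both be of order $\delta^2$ only if the integer $a+e$ vanishes. So one step finds the exponent. For larger $t$, a term with a small coefficient may remain invisible for many steps.
\end{example}

\begin{corollary}\label{c:iterate}
Suppose we are given an integer $h\ge1$ and an $\eta$-approximation with $\eta\le\theta$, in which $G/\eta$ has polynomial degree and bit size. Then we can compute a combination of at most $t$ of the functions $\exp(\delta ev)$, $e\in\{0,\ldots,D\}$, all of whose coefficients are within $2^{-h}\eta$ of those of $uF$, for some $|u|=1$. This takes $\poly(t,\log D,b,h)$ real operations.

If $B=\emptyset$ and $\eta=\theta$, it takes that many bit operations, and the $y_j$ are needed only to accuracy $2^{-h-\poly(t,\log D,b)}$.
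\end{corollary}

\begin{proof}
Apply Lemma~\ref{l:step} $k$ times, and put $\eta_k=2^{-k}\eta$. We obtain a polynomial $G_k$ with $\|uF-F_B-G_k\|\le\eta_k$, and a vector $a$ with $\|L_aF\|\le2\eta_k$. Compute the set $B'$ of integer roots of $\Lambda_a$ in $[0,D]$, for instance by Sturm sequences and bisection. Then $B\subseteq B'$ and $|B'|\le t$.

For $e\in S\setminus B'$ we have $|\Lambda_a(e)|\ge1$. Hence \eqref{e:eigen} and Lemma~\ref{l:basic}(iv) give
$$|c_e|\le2H\delta^{-2t}\eta_k .$$
So $G_k$ differs by at most a moderate multiple of $\eta_k$ from the part of $uF-F_B$ with exponents in $B'$. Compute the combination with exponents in $B'$ that has the same first $|B'|$ Taylor coefficients as $G_k$, and add $F_B$. By Lemma~\ref{l:basic}(iv), the error in every coefficient is at most a moderate multiple of $\eta_k$. Thus $k=h+\poly(t,\log D,b)$ steps suffice.

At each step the current polynomial, divided by the current error bound, has polynomial degree and is stored with polynomially many bits. The coefficients of the rescaled $\rho_j$ are also needed only to polynomially many bits. They are obtained from approximate values of polynomials at $v_j$, from the $y_j$, and from the numbers $F_B(v_j)$. The last of these are computed exactly by repeated squaring, since $\exp(\delta ev_j)=(1+\delta w_j)^e$. In particular, the number of real operations does not depend on how small $\eta$ is. If $B=\emptyset$, the data enter only through the rounded $\rho_j$, for which accuracy $\theta\eta_k/2$ is enough.
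\end{proof}

It remains to find a \emph{starting point}, by which we mean a $\theta$-approximation with $B=\emptyset$, $\deg G<t$ and polynomial bit size. In the individual setting a constant will do.

\begin{lemma}\label{l:start}
In the individual setting, for each $f$, with probability at least $1-2^{-b-1}$ we have $\dist(F,\sqrt{y_1})\le\theta/2$.
\end{lemma}

\begin{proof}
Let $F_0(v)=f(\exp(\delta_0v))$. As in Lemma~\ref{l:basic}(i), $\|F_0-\pi_tF_0\|\le2\delta_0H\|F_0\|$. By Lagrange's formula,
$$|(\pi_tF_0)(s_0)|\ge\|\pi_tF_0\|/(CQ^t)$$
for all but at most $t-1$ of the $Q$ values of $s_0$. We may assume that $Q\ge2^{b+1}t$.

Put $s=\delta_0^{-1}\log x_0$, so that $|s-s_0|\le\delta_0$. If $\delta_0HQ^t\le1/C$, then for the nonexceptional values of $s_0$ we get
$$|F(0)|=|F_0(s)|\ge\|F_0\|/(CQ^t).$$
Since $F(v)=F_0(s+\delta v/\delta_0)$, it follows from \eqref{e:norm} that
$$\|F-F(0)\|\le C(\delta/\delta_0)\|F_0\|\le CQ^t\delta/\delta_0 .$$
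A bound of the same form then holds for $\bigl||F(0)|-\sqrt{y_1}\bigr|$. It remains to take $\delta$ small enough.
\end{proof}

\section{Real polynomials}
\label{s:real}

For real polynomials the iteration can be turned into an exact algorithm. Its cost does not depend on the sizes of the coefficients or on their ratios.

\begin{theorem}\label{t:real}
Polynomials in $\R_{t,D}[x]$ admit
\begin{enumerate}
\item[(a)] uniform recovery from $2t$ signless evaluations, and
\item[(b)] individual recovery from $t+1$ signless evaluations,
\end{enumerate}
at the random rational nodes \eqref{e:nodes}. In both cases exact recovery takes $\poly(t,\log D,b)$ real operations, and approximate recovery takes $\poly(t,\log D,b,\log(1/\varepsilon))$ bit operations.
\end{theorem}

\begin{proof}
\emph{A starting point.} In case (b) it is given by Lemma~\ref{l:start}. In case (a), let $p=\pi_tF$. By Lemma~\ref{l:basic}(i), $|y_j-p(w_j)^2|\le C\delta H'$. So interpolation at $2t-1$ of the points $w_j$ gives the coefficients of $p^2$ with error at most $C\delta H'$.

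By \eqref{e:strip} and \eqref{e:norm}, $p^2\ge1/C$ on one of the intervals $[\ell,\ell+1/4]$, $1\le\ell\le t$. Using Sturm sequences, find one of these intervals on which the computed polynomial exceeds half of this bound. There $p$ has constant sign and $|p|\ge1/C$. Take square roots at $t$ equally spaced points of the interval, and interpolate. This gives $\pm F$ with error at most $C\delta H'$, which is at most $\theta$ for small $\delta$.

\emph{Approximate recovery.} Apply Corollary~\ref{c:iterate} to the starting point. By \eqref{e:norm} and Lemma~\ref{l:basic}(iv), $\max_e|c_e|\ge1/C$, so $h=\lceil\log_2(C/\varepsilon)\rceil$ is sufficient.

\emph{Exact recovery.} Let $J$ be the set of indices of the $t$ largest $y_j$. Then $|F(v_j)|\ge1/C$ for $j\in J$. In case (a) this follows from Lemma~\ref{l:basic}(i) applied to the other $t$ indices, and in case (b) from Lemma~\ref{l:start}. Since $\theta$ is small, the starting point determines the signs of these $t$ values up to a common sign. Replacing $F$ by $-F$ if necessary, we therefore know $F(v_j)$ exactly for $j\in J$.

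We maintain a set $B$ of exponents known to occur in $f$, initially empty. Let $F_B$ be the least squares fit to the values $F(v_j)$, $j\in J$, by a combination of the functions $\exp(\delta ev)$ with $e\in B$. It is unique by Lemma~\ref{l:basic}(i), and it is computed exactly by linear algebra. Put
$$r=\max_{1\le j\le m}|F_B(v_j)^2-y_j|,\qquad \nu=\max_{e\in S\setminus B}|c_e|,$$
with $\nu=0$ if $B=S$. The algorithm knows $r$ but not $\nu$.

On $J$, the function $F_B$ fits at least as well as $\sum_{e\in B}c_e\exp(\delta ev)$, and at least as well as zero. Since all these functions lie in $V_{a^*}$, Lemma~\ref{l:basic}(i),(iv) gives $\|F-F_B\|\le C\nu$ and $\|F_B\|\le C$. Together with \eqref{e:stable}, this yields
$$r\le C\nu,\qquad\dist(F_B,F)\le\eta:=Cr/\gamma .$$

If $r=0$, then $F_B=\pm F$ and we stop. Otherwise $\nu>0$. If $\eta\le\theta$, apply Corollary~\ref{c:iterate} to the $\eta$-approximation given by $F_B$ and $G=0$. If $\eta>\theta$, apply it to the starting point. In either case we obtain the coefficients of $\pm F$ with error at most
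$$2^{-h}\eta\le2^{-h}C\nu/\gamma\le\nu/3,$$
for a value $h=\poly(t,\log D,b)$ that is fixed in advance.

Among the exponents outside $B$, choose one whose computed coefficient has the largest modulus. Its true coefficient has modulus at least $\nu/3$, so we may add it to $B$. After at most $t$ such rounds $\nu=0$, and hence $r=0$. Undoing the normalization and dividing the coefficients by $x_0^e$ gives $\pm f$.

The algorithm can fail only on the exceptional events of Lemmas~\ref{l:stable} and~\ref{l:start}, whose total probability is at most $2^{-b}$.
\end{proof}

The usual lower bound for sparse interpolation shows that part (a) cannot be improved.

\begin{corollary}
Let $D\ge2t-1$. The following three numbers are all equal to $2t$: the least number of fixed real nodes at which
\begin{enumerate}
\item[(i)] the values determine every $f\in\R_{t,D}[x]$;
\item[(ii)] the absolute values determine every $f\in\R_{t,D}[x]$ up to a sign;
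\item[(iii)] the absolute values allow every $f\in\R_{t,D}[x]$ to be computed up to a sign in $\poly(t,\log D)$ real operations, a description of the nodes being given.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{t:real}(a) with $b=1$ provides $2t$ nodes that serve for (iii), and hence for (ii). They serve for (i) as well, since only the zero polynomial has zero data.

Conversely, some nonzero polynomial of degree at most $2t-1$ vanishes at any given $2t-1$ nodes. Write it as $f-g$, where $f$ and $g$ have at most $t$ terms each and no common exponent. Then $f\ne\pm g$, although $f$ and $g$ agree at all the nodes.
\end{proof}

\begin{remark}
The case $D=t-1$, in which the exponents are known, already requires $2t-1$ fixed signless evaluations \cite{PS26}. So unknown exponents cost just one more. There is no conflict with the NP-completeness result of \cite{PS26}, where the nodes are part of the instance.
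\end{remark}

\section{Complex polynomials}
\label{s:complex}

Section~\ref{s:local} applies to complex polynomials without change. What is missing is a starting point in the uniform setting. We obtain it from the points $z_j$, which lie on two parallel lines.

\begin{lemma}\label{l:lines}
Let $p$ be a complex polynomial of degree less than $t$ with $1/C\le\|p\|\le C$. Suppose that the numbers $|p(z_j)|^2$, $1\le j\le4t-2$, are given with error at most $\sigma\le1/C$. Then one can compute $\hat p$ of degree less than $t$ with $\dist(\hat p,p)\le C\sigma$, in $\poly(t,\log(1/\sigma))$ bit operations.
\end{lemma}

\begin{proof}
Let $\bar p$ be the polynomial with conjugate coefficients. The polynomials
$$A_0(z)=p(z)\bar p(z),\qquad A_1(z)=p(z+\ii)\bar p(z-\ii)$$
have degree at most $2t-2$. For real $z$ they equal $|p(z)|^2$ and $|p(z+\ii)|^2$. So interpolation gives their coefficients with error at most $C\sigma$. They satisfy
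\begin{equation}\label{e:shift}
p(z+2\ii)\,A_0(z)=p(z)\,A_1(z+\ii).
\end{equation}

Choose $\ell\in\{1,\ldots,t\}$ maximizing the computed value of $\min_{0\le k<t}|A_0(\ell+2k\ii)|$. By \eqref{e:strip}, the true value of this minimum is at least $1/C$. Fix the phase of $p$ by $p(\ell)=\sqrt{A_0(\ell)}$. Then \eqref{e:shift} gives successively the $t$ values $p(\ell+2k\ii)$, $0\le k<t$. There are fewer than $t$ steps and every divisor has modulus at least $1/C$, so the errors are at most $C\sigma$. Interpolating these values gives $\hat p$.
\end{proof}

\begin{theorem}\label{t:complex}
Polynomials in $\Cx_{t,D}[x]$ admit
\begin{enumerate}
\item[(a)] uniform approximate recovery from $4t-2$ phaseless evaluations, and
\item[(b)] individual approximate recovery from $2t$ phaseless evaluations,
\end{enumerate}
at the random complex nodes \eqref{e:nodes}. In both cases the recovery takes $\poly(t,\log D,b,\log(1/\varepsilon))$ bit operations.
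\end{theorem}

\begin{proof}
As in Theorem~\ref{t:real}, it suffices to find a starting point and apply Corollary~\ref{c:iterate}. In case (b) we use Lemma~\ref{l:start}.

In case (a), let $p=\pi_tF$, so that $\bigl|y_j-|p(w_j)|^2\bigr|\le C\delta H'$. Since $|w_j-z_j|\le2\kappa$, Lemma~\ref{l:lines} applied to the $y_j$ gives $p_0$ with
$$\dist(p_0,p)\le C(\kappa+\delta H').$$
This is not yet sufficient, because $\theta$ is chosen after $\kappa$. We therefore correct for the displacement of the nodes. Given $p_k$, form the numbers
$$y_j+|p_k(z_j)|^2-|p_k(w_j)|^2 .$$
Up to an error of $C\delta H'$, they differ from $|p(z_j)|^2$ by $\chi(w_j)-\chi(z_j)$, where $\chi=|p|^2-|p_k|^2$. As long as $\dist(p_k,p)\le1$, the gradient of $\chi$ near the points $z_j$ is bounded by $C\dist(p_k,p)$. So Lemma~\ref{l:lines}, applied to the corrected numbers, gives $p_{k+1}$ with
$$\dist(p_{k+1},p)\le C\bigl(\kappa\dist(p_k,p)+\delta H'\bigr).$$

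The constants here do not depend on $\kappa\le1/8$. Fix $\kappa$, depending on $t$ alone, so that $C\kappa\le1/2$ and so that, for small $\delta$, the errors stay within the range of Lemma~\ref{l:lines}. After $\log_2(1/\delta)$ rounds we have $\dist(p_k,F)\le C\delta H'$. This is at most $\theta$ when $\delta$, the last parameter in \eqref{e:order}, is small enough.
\end{proof}

\begin{remark}
Since $\varepsilon$ is arbitrary, good nodes in part (a) determine every $f$ up to a phase. A family of linear functionals whose moduli determine all vectors of $\Cx^t$ up to a phase has at least $4t-O(\log t)$ members \cite{HMW}. As $\Cx_{t,D}[x]$ contains all polynomials of degree less than $t$, the count in part (a) is optimal up to an additive $O(\log t)$.
\end{remark}

\begin{remark}
Theorems~\ref{t:real} and~\ref{t:complex} extend to polynomials with at most $t$ terms in $d$ variables, of degree at most $D$ in each. Kronecker's substitution $(x,x^{D+1},\ldots,x^{(D+1)^{d-1}})$ preserves the coefficients and gives a polynomial of degree less than $(D+1)^d$. The numbers of evaluations are unchanged, and $\log D$ is replaced by $d\log(D+1)$ in the costs. The coordinates of the nodes are then specified as powers of the $x_j$.
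\end{remark}

\section{Summary and further work}
\label{s:summary}

For real polynomials with $t$ terms and degree bound $D\ge2t-1$, the least number of fixed signless evaluations that permits recovery in polynomial time is $2t$. It coincides with the number needed for uniqueness, with or without signs. For complex polynomials, with recovery to any prescribed accuracy, the corresponding number lies between $4t-O(\log t)$ and $4t-2$. In the individual setting we use one evaluation more than the number of real parameters in the coefficients, taken up to a phase.

Several questions remain. Our nodes are random, and we do not know how to construct or certify good nodes deterministically in polynomial time. The method may amplify errors by a factor $2^{\poly(t,\log D,b)}$, and it would be useful to know how far additional nodes can reduce this. In the complex case we have not determined the exact minimum. We also do not know whether complex coefficients can be computed exactly, in the real number model and in polynomial time, from $O(t)$ phaseless evaluations.

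\end{document}
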